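# A Three-Step Forward-Backward Algorithm with Suitable Weights Keeps Nesterov's Rate for All Step Sizes up to 2/L

Claude

*Autonomous unpublished manuscript*

**Abstract** Janngam and Suantai proved that their three-step inertial forward-backward algorithm converges for step sizes in $(0,2/L)$ when the inertial parameters are summable. We ask whether this range survives Nesterov's inertia, under which FISTA can fail beyond $4/(3L)$. The answer depends on the three averaging weights. For an explicit family of constant weights, we prove the rate $O(1/n^2)$ and weak convergence on every solvable composite convex problem, for every constant step size in $(0,2/L]$. For two further families we determine the exact step size threshold on smooth convex problems; it takes all values between $2/L$ and $20/(9L)$. For other weights, the algorithm can oscillate forever at step sizes below $2/L$, even when it minimizes every finite-dimensional solvable convex quadratic.

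**MSC:** 47H09; 47J25; 65K05; 90C25

**Keywords:** convex minimization problem; forward-backward algorithms; Nesterov acceleration; step size; weak convergence

## 1. Introduction

An image $x$ is often restored from a blurred and noisy observation $b$ by solving the LASSO problem [2]
$$\min_x \|Ax-b\|_2^2+\lambda\|x\|_1. \tag{1.1}$$
This is an instance of
$$\min_{x\in H}F(x):=f(x)+g(x), \tag{1.2}$$
where $H$ is a real Hilbert space, $f$ is convex with $L$-Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous. The solutions of (1.2) are the fixed points of the forward-backward operator
$$T=\operatorname{prox}_{cg}(I-c\nabla f),\qquad c>0.$$
The Picard iteration of $T$ converges weakly for $c\in(0,2/L)$ whenever a solution exists [3]. The following methods add the inertial step $\omega_n=x_n+\theta_n(x_n-x_{n-1})$.

*FISTA* [4] is given by
$$x_{n+1}=T\omega_n, \tag{1.3}$$
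with Nesterov's parameters $\theta_n\to1$ [5]. Its rate is $O(1/n^2)$. Convergence of the iterates was proved by Chambolle and Dossal [6] for modified parameters. For the original parameters it was proved by Jang and Ryu [7] and by Boţ, Fadili and Nguyen [8]. These results assume $c\le1/L$, and (1.3) is unstable on $f(x)=Lx^2/2$ once $c>4/(3L)$.

*NAGA* [9] inserts a Mann step:
$$x_{n+1}=T\big((1-\gamma)\omega_n+\gamma T\omega_n\big). \tag{1.4}$$

*The algorithm of Janngam and Suantai* [1] follows the Mann step by an S-iteration step. It is recalled as Algorithm 1 below and has three weights $\alpha,\beta,\gamma$. Their convergence theorem allows step sizes in $(0,2/L)$, but requires $\sum\theta_n<\infty$. Their best experiments use $\alpha=0.99$ and $\theta_n=n/(n+1)$, and meet the summability condition by switching the inertia off at the stopping index.

Longer steps have also been obtained by changing the update of FISTA [10], and by dropping inertia at the price of the rate $O(n^{-1.27})$ [11]. We know of no result that combines the plain inertial step, Nesterov's parameters and the whole range $(0,2/L)$. This leads to our question: *can the inner steps of Algorithm 1 preserve that range when the inertia is never switched off?*

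We answer it for constant weights and a constant step size.

1. They can. If $\beta=3/4$, $\gamma=1/2$ and $0.9\le\alpha\le1$, then Nesterov's parameters give the rate $O(1/n^2)$ and weak convergence for every $c\le2/L$, on every solvable problem (1.2).
2. They need not. Let $\theta_n=n/(n+a)$ with $a$ a positive integer. If $(3-\gamma-(4-3\alpha)\beta)cL>4$, the algorithm fails on a Huber function for suitable $x_0,x_1$. In particular, NAGA with $\gamma<1$ loses part of $(0,2/L)$.
3. For $g=0$ and two families of weights, the condition in item 2 gives the exact threshold. For example, if $\beta=1/2$, $\gamma=\alpha/2$ and $0.8\le\alpha\le1$, the threshold is $4/((1+\alpha)L)$.

The main step is to show that the three inner steps together satisfy the inequality of a single proximal step, at step sizes where $T$ itself does not. Inequalities of this kind underlie [4] and [12]. We prove ours by combining convexity inequalities in the manner of performance estimation [13, 14]. Huber functions as extremal examples appear in [13], and periodic orbits as obstructions to momentum methods appear in [15].

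## 2. Preliminaries

Throughout, $f$ and $g$ are as in (1.2). We use the following standard facts.

**Lemma 2.1** ([3]). *If $f$ is convex and $\nabla f$ is $\ell$-Lipschitz, then for all $x,u\in H$,*
$$\frac1{2\ell}\|\nabla f(x)-\nabla f(u)\|^2\le f(x)-f(u)-\langle\nabla f(u),x-u\rangle\le\frac\ell2\|x-u\|^2 .$$
*In particular, $\langle\nabla f(x)-\nabla f(u),x-u\rangle\ge\frac1\ell\|\nabla f(x)-\nabla f(u)\|^2$.*

**Lemma 2.2** ([3]). *We have $p=\operatorname{prox}_g(u)$ if and only if $u-p\in\partial g(p)$. The operator $\partial g$ is monotone.*

**Lemma 2.3.** *Let $w_i\ge0$ have sum $m>0$, and let $d_i\in H$. Then*
$$\min_{d\in H}\sum_iw_i\|d-d_i\|^2=\frac1m\sum_{i<j}w_iw_j\|d_i-d_j\|^2 .$$
*This quantity is nondecreasing in each $w_i$.*

**Lemma 2.4.** *Let $h_{n+1}=(1-\lambda_n)h_n+\lambda_nk_n$, where $\lambda_n\in(0,1]$, $\sum\lambda_n=\infty$ and $k_n\to k\in\mathbb R$. Then $h_n\to k$.*

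## 3. Main Result

We consider the algorithm of [1] with constant weights and step size.

> **Algorithm 1**
>
> 1: **Initialization.** Choose $x_0,x_1\in H$, $c>0$, $\alpha,\beta,\gamma\in[0,1]$ and $\theta_n\ge0$.
>
> 2: **Iterative Step.** For $n\ge1$, set
> $$\begin{cases}\omega_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\gamma)\omega_n+\gamma T\omega_n,\\ y_n=(1-\beta)z_n+\beta Tz_n,\\ x_{n+1}=(1-\alpha)Tz_n+\alpha Ty_n.\end{cases}$$

The hypotheses of [1] ask for $\alpha<1$ and $0<\gamma<1$; we also allow the endpoints. The choice $\alpha=\beta=0$ gives (1.4), and adding $\gamma=0$ gives (1.3).

Let $S$ denote the map $\omega_n\mapsto x_{n+1}$, and put
$$m=1+\gamma+\alpha\beta .$$
Since $\operatorname{dom}g$ is convex, $S$ takes its values in $\operatorname{dom}F$.

**Theorem 3.1.** *Suppose that one of the following holds.*

- **(A)** *$\beta=\frac34$, $\gamma=\frac12$, $\frac9{10}\le\alpha\le1$ and $cL\le2$.*
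- **(B1)** *$g=0$, $\beta=\frac12$, $\gamma=\frac\alpha2$, $\frac45\le\alpha\le1$ and $cL\le\frac4m$.*
- **(B2)** *$g=0$, $\alpha=1$, $\beta+\gamma=1$, $\beta\gamma\ge\frac16$ and $cL\le\frac4m$.*

*Then for all $\omega\in H$ and $x\in\operatorname{dom}F$,*
$$2mc\,\big(F(S\omega)-F(x)\big)\le\|\omega-x\|^2-\|S\omega-x\|^2. \tag{3.1}$$

*Proof.* Replacing $f,g$ by $cf,cg$, we may assume that $c=1$ and that $\nabla f$ is $\ell$-Lipschitz. Here $\ell=2$ in case (A), and $\ell=4/m$ in the other cases. After a translation, we may also assume $S\omega=0$. Within this proof, $XY$ means $\langle X,Y\rangle$ and $X^2$ means $\|X\|^2$.

**Step 1: notation.** Let $u_1=\omega$, and let $u_2=z$ and $u_3=y$ be the other two points at which $T$ is evaluated. Set
$$p_i=Tu_i,\qquad r_i=u_i-p_i,\qquad d_i=\nabla f(u_i),\qquad s_i=r_i-d_i .$$
By Lemma 2.2, $s_i\in\partial g(p_i)$. The definition of $S$ gives
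$$\omega=\sum_iw_ir_i,\qquad(w_1,w_2,w_3)=(\gamma,\;1-\alpha+\alpha\beta,\;\alpha),\qquad\sum_iw_i=m .$$
Put $W=w_1+w_2=m-\alpha$ and
$$R=r_2,\qquad X=d_1-d_2,\qquad Y=s_1-s_2,\qquad D=d_2-d_3,\qquad E=s_2-s_3 .$$
Then $q:=p_2-p_3=\beta R-D-E$. Since $(1-\alpha)p_2+\alpha p_3=0$, we have
$$\begin{gathered}p_2=\alpha q,\qquad p_3=-(1-\alpha)q,\qquad u_2=R+\alpha q,\qquad u_3=(1-\beta)R+\alpha q,\\ r_1=R+X+Y,\qquad u_1=u_2+\gamma r_1,\qquad p_1=u_1-r_1 .\end{gathered}\tag{3.2}$$
Monotonicity of $\partial g$ at the three pairs of points $p_i$, and Lemma 2.1 at $u_2,u_3$, show that the following quantities are nonnegative:
$$\begin{aligned}\sigma_1&=Y\big(\gamma R-(1-\gamma)(X+Y)\big),&\qquad\sigma_2&=Eq,\\ \sigma_3&=(Y+E)\big(\gamma R-(1-\gamma)(X+Y)+q\big),&\delta&=\beta\,DR-D^2/\ell .\end{aligned}$$

**Step 2: reduction to a quadratic inequality.** Define
$$\varphi_i=f(0)-f(u_i)+d_iu_i,\qquad\chi_i=g(0)-g(p_i)+s_ip_i .$$
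Lemma 2.1 and the subgradient inequality give
$$F(0)-F(x)\le\varphi_i+\chi_i-r_ix-\frac{(\nabla f(x)-d_i)^2}{2\ell}.$$
Let $V=\min_d\sum_iw_i(d-d_i)^2$. Summing with weights $w_i$, we obtain
$$m\big(F(0)-F(x)\big)+\omega x\le\sum_iw_i(\varphi_i+\chi_i)-\frac V{2\ell}. \tag{3.3}$$
Inequality (3.1) says that the left side of (3.3) is at most $\omega^2/2$.

The same two inequalities give
$$\varphi_3\le\frac\ell2u_3^2,\qquad\varphi_2-\varphi_3\le Du_2-\frac{D^2}{2\ell},\qquad\varphi_1-\varphi_2\le Xu_1-\frac{X^2}{2\ell},\qquad\chi_1-\chi_2\le Yp_1 .$$
To bound $\chi_2$ and $\chi_3$, consider the numbers
$$\Delta_1=g(p_3)-g(p_2)+s_2q,\qquad\Delta_2=g(p_2)-g(p_3)-s_3q .$$
They are nonnegative and have sum $Eq$. Convexity gives $g(0)\le(1-\alpha)g(p_2)+\alpha g(p_3)$, so $\chi_2\le\alpha\Delta_1$ and $\chi_3\le(1-\alpha)\Delta_2$. As $W\ge1-\alpha$, it follows that
$$W\chi_2+\alpha\chi_3\le W\alpha\,Eq=W\,Ep_2 .$$

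By (3.3), it now suffices to prove $\Gamma\ge0$, where
$$\Gamma=\frac{u_1^2}2-\frac{m\ell}2u_3^2-\gamma(Xu_1+Yp_1)-W(Du_2+Ep_2)+\frac{\gamma X^2+WD^2+V}{2\ell}.$$
Substituting (3.2) and completing the square in $u_1$, we get
$$\begin{aligned}\Gamma={}&\frac12\big((1+\gamma)R+\alpha q\big)^2-\frac{m\ell}2\big((1-\beta)R+\alpha q\big)^2-W\big(DR+\alpha(\beta R-q)q\big)\\&-\frac{\gamma^2}2(X+Y)^2+\gamma Y(R+X+Y)+\frac{\gamma X^2+WD^2+V}{2\ell}.\end{aligned}\tag{3.4}$$

**Step 3: case (A).** Here $\ell=2$, $m=\frac32+\frac34\alpha$ and $W=\frac32-\frac14\alpha$. Formula (3.4) becomes
$$\Gamma=K_\alpha+\tfrac14XY+\tfrac38Y^2+\tfrac12YR+\tfrac14V,$$
where
$$K_\alpha=\Big(\tfrac{33}{32}-\tfrac{3\alpha}{64}\Big)R^2-\tfrac{3\alpha(2+\alpha)}{16}Rq+\alpha\Big(\tfrac32-\tfrac{5\alpha}4-\tfrac{3\alpha^2}4\Big)q^2+\Big(\tfrac32-\tfrac\alpha4\Big)\Big(\tfrac14D^2-DR\Big).$$
We compare $K_\alpha$ with $K_1$:
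$$K_\alpha-K_1=(1-\alpha)\Big[\tfrac3{64}R^2+\tfrac{3(3+\alpha)}{16}Rq+\Big(\tfrac{3\alpha^2}4+2\alpha+\tfrac12\Big)q^2+\tfrac1{16}D^2-\tfrac14DR\Big].$$
Inside the bracket, the coefficient of $Rq$ lies in $[0,\frac34]$ and that of $q^2$ is at least $2$. Minimizing over $q$ and $D$ shows that the bracket is at least $(\frac3{64}-\frac9{128}-\frac14)R^2=-\frac{35}{128}R^2$. Since $1-\alpha\le\frac1{10}$, we get
$$K_\alpha\ge K_1-\tfrac1{32}R^2 .$$

The weights $(w_1,w_2,w_3)=(\frac12,1-\frac\alpha4,\alpha)$ dominate $(\frac12,\frac34,\frac56)$. By Lemma 2.3,
$$V\ge\tfrac{19}{50}X^2+\tfrac25DX+\tfrac12D^2\ge\tfrac38X^2+\tfrac25DX+\tfrac12D^2 .$$
Inserting $q=\frac34R-D-E$ into $K_1$, we arrive at
$$\begin{aligned}\Gamma\ge{}&\tfrac14R^2+\tfrac1{16}RD+\tfrac{21}{16}RE-\tfrac1{16}D^2-DE-\tfrac12E^2\\&+\tfrac1{10}DX+\tfrac3{32}X^2+\tfrac14XY+\tfrac38Y^2+\tfrac12YR .\end{aligned}$$

Subtract the nonnegative quantity $\frac18\sigma_1+\frac34\sigma_2+\frac14\sigma_3+\frac14\delta$ from the right side, and multiply by $160$. The result is the quadratic form in $(X,Y,E,D,R)$ with matrix
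$$\begin{pmatrix}15&35&10&8&0\\35&90&30&20&10\\10&30&80&0&35\\8&20&0&10&-10\\0&10&35&-10&40\end{pmatrix}.$$
Its leading principal minors are $15$, $125$, $8500$, $41800$ and $24750$, so it is positive definite. The form is therefore a sum of squared norms, and $\Gamma\ge0$.

**Step 4: cases (B1) and (B2).** Here $Y=E=0$ and $q=\beta R-D$. In both cases $\beta+\gamma=m/2$, so
$$(1+\gamma)R+\alpha q=mR-\alpha D,\qquad(1-\beta)R+\alpha q=\tfrac m2R-\alpha D .$$
Lemma 2.3 gives $mV=\gamma(m-\gamma)X^2+2\alpha\gamma DX+\alpha WD^2$. With $\ell=4/m$, formula (3.4) becomes
$$\Gamma=\rho\,DR+\Big(W\alpha-\frac{3\alpha^2}2+\frac{W(m+\alpha)}8\Big)D^2+\frac{\alpha\gamma}4DX+\frac{\gamma(2m-5\gamma)}8X^2,$$
where $\rho=\alpha m-W(1+\alpha\beta)$. Moreover, $\delta\ge0$ means $DR\ge mD^2/(4\beta)$.

In case (B1), we have $W=1$, $m=1+\alpha$ and $\rho=\alpha^2+\frac\alpha2-1>0$. Hence
$$\Gamma\ge\Big(\frac{\alpha^3}2-\frac{3\alpha^2}4+\alpha-\frac38\Big)D^2+\frac{\alpha^2}8DX+\frac{\alpha(4-\alpha)}{32}X^2 .$$
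The coefficients of $D^2$ and $X^2$ increase on $[\frac45,1]$, so they are at least $\frac15$ and $\frac2{25}$ respectively. The coefficient of $DX$ lies in $[0,\frac18]$. Since $4\cdot\frac15\cdot\frac2{25}>\frac1{64}$, we get $\Gamma\ge0$.

In case (B2), we have $W=1$, $m=2$ and $\rho=\gamma$. Hence
$$\Gamma\ge\frac{5\gamma-1}{8\beta}D^2+\frac\gamma4DX+\frac{\gamma(4-5\gamma)}8X^2 .$$
The hypothesis $\beta\gamma\ge\frac16$ gives
$$(5\gamma-1)(4-5\gamma)=25\beta\gamma-4\ge\beta\gamma>0 .$$
Thus both diagonal coefficients are positive and the discriminant is nonpositive. Again $\Gamma\ge0$. ∎

Next we give an obstruction that applies to all weights. For a positive integer $a$, put $P(n)=n(n+1)\cdots(n+a-1)$, so that
$$\frac n{n+a}=\frac{P(n)}{P(n+1)}. \tag{3.5}$$

**Theorem 3.2.** *Let $\theta_n=n/(n+a)$ with $a$ a positive integer, and suppose that*
$$\big(3-\gamma-(4-3\alpha)\beta\big)\,cL>4. \tag{3.6}$$
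*Take $H=\mathbb R$, $g=0$ and the Huber function*
$$f(x)=\begin{cases}Lx^2/2,&|x|\le1,\\L(|x|-\frac12),&|x|>1.\end{cases}$$
*Then there are $x_0,x_1$ for which $(-1)^nx_n\to mcL/4$. In particular, $F(x_n)$ does not tend to $\min F$.*

*Proof.* Put $M=mcL$. If $|\omega|\ge1+(\gamma+\beta)cL$, then the three evaluation points lie on the same linear piece of $f$. In that case
$$S\omega=\omega-M\operatorname{sign}\omega. \tag{3.7}$$
Condition (3.6) is equivalent to $3M/4>1+(\gamma+\beta)cL$.

The map $C(n)\mapsto C(n+1)+C(n)$ on polynomials is triangular with diagonal entries $2$. Hence there is a polynomial $C$ of degree $a$ with $C(n+1)+C(n)=MP(n+1)$. By (3.5), the numbers $b_n=C(n)/P(n)$ satisfy
$$b_{n+1}+\theta_nb_n=M,\qquad b_n\to M/2 .$$
Being a rational function of $n$, the sequence $\{b_n\}$ is eventually monotone. We may therefore define
$$A_n=\frac M4+\sum_{k\ge1}(-1)^{k-1}\Big(b_{n+k}-\frac M2\Big).$$
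Then $A_n+A_{n-1}=b_n$ and $A_n\to M/4$.

Set $x_n=(-1)^nA_n$. Then $\omega_n=(-1)^n(A_n+\theta_nb_n)$, and $A_n+\theta_nb_n\to3M/4$. So (3.7) applies for all $n\ge n_0$, for some $n_0$, and gives
$$S\omega_n=(-1)^n(A_n+\theta_nb_n-M)=(-1)^n(A_n-b_{n+1})=x_{n+1}.$$

It remains to extend this orbit backwards. The map $S$ is continuous and $|S\omega-\omega|\le M$, so $S$ is onto $\mathbb R$. For $n=n_0-1,\dots,1$ in turn, choose $\omega_n$ with $S\omega_n=x_{n+1}$, and redefine $x_{n-1}=x_n-(\omega_n-x_n)/\theta_n$. This produces the required $x_0,x_1$. ∎

The points $x_0,x_1$ in Theorem 3.2 may be distinct, as the initialization in [1] permits.

## 4. Application on Convex Minimization Problems

We now derive convergence from (3.1). In the next theorem, the rate follows the argument of [4], and weak convergence follows the argument of [7, 8]. Part (ii) is an analogue of results for (1.3) with weak damping [16, 17].

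**Theorem 4.1.** *Assume (A), (B1) or (B2), and let $\operatorname{Argmin}F\ne\emptyset$. Write $F^*=\min F$, and let $\{x_n\}$ be generated by Algorithm 1 from any $x_0,x_1$.*

*(i) Let $\theta_n=(t_n-1)/t_{n+1}$, where $t_n\ge1$, $t_n\to\infty$ and $t_{n+1}^2-t_{n+1}\le t_n^2$. Then $F(x_n)-F^*=O(t_n^{-2})$, and $\{x_n\}$ converges weakly to a minimizer. If $t_1=t_2=1$, then for every minimizer $x^*$,*
$$F(x_n)-F^*\le\frac{\|x_1-x^*\|^2}{2mc\,t_n^2},\qquad n\ge2. \tag{4.1}$$

*(ii) Let $\theta_n=n/(n+a)$ with $a$ a positive integer. Then $F(x_n)\to F^*$. If $a\ge3$, the rate is $O(1/n^2)$ and $\{x_n\}$ converges weakly to a minimizer.*

*Proof.* Put $\tau=mc$ and $v_n=x_n-x_{n-1}$, and fix a minimizer $x^*$.

(i) For $n\ge2$, define
$$\zeta_n=x_{n-1}+t_nv_n,\qquad\mathcal E_n(x^*)=2\tau t_n^2\big(F(x_n)-F^*\big)+\|\zeta_n-x^*\|^2 .$$
With $t=t_{n+1}$, we have $t\omega_n-(t-1)x_n=\zeta_n$. Apply (3.1) to $\omega_n$ and $x=(1-\frac1t)x_n+\frac1tx^*$. Multiplying by $t^2$ and using convexity of $F$, we get
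$$\mathcal E_{n+1}(x^*)\le2\tau(t^2-t)\big(F(x_n)-F^*\big)+\|\zeta_n-x^*\|^2\le\mathcal E_n(x^*).$$
This proves the rate. If $t_1=t_2=1$, then (3.1) gives $\mathcal E_2(x^*)\le\|x_1-x^*\|^2$, and (4.1) follows.

The sequence $\{\zeta_n\}$ is bounded, and
$$x_{n+1}=\Big(1-\frac1{t_{n+1}}\Big)x_n+\frac1{t_{n+1}}\zeta_{n+1}. \tag{4.2}$$
Hence $\{x_n\}$ is bounded. By weak lower semicontinuity, its weak cluster points are minimizers.

Let $p,p'$ be two such points. Since $\mathcal E_n(p)-\mathcal E_n(p')$ converges, so does $\langle\zeta_n,p-p'\rangle$. Also $t_{n+1}\le t_n+1$, so $\sum1/t_n=\infty$. By (4.2) and Lemma 2.4, $\langle x_n,p-p'\rangle$ converges. Thus $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, which means $p=p'$.

(ii) For $a\ge3$, apply (i) with $t_n=(n+a-1)/(a-1)$.

For general $a$, put $e_n=2\tau(F(x_n)-F^*)+\|v_n\|^2$ for $n\ge2$. Taking $x=x_n$ in (3.1) gives
$$e_{n+1}\le e_n-(1-\theta_n^2)\|v_n\|^2 .$$
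So $e_n$ decreases to some $e\ge0$, and $\sum\|v_n\|^2/n<\infty$. By Kronecker's lemma, $\sum_{n\le N}\|v_n\|^2=o(N)$.

Let $h_n=\|x_n-x^*\|^2$. Then
$$\|\omega_n-x^*\|^2=h_n+\theta_n(h_n-h_{n-1})+\theta_n(1+\theta_n)\|v_n\|^2 .$$
Taking $x=x^*$ in (3.1), and using $e_{n+1}\ge e$, we obtain
$$h_{n+1}-h_n\le\theta_n(h_n-h_{n-1})+2\|v_n\|^2+\|v_{n+1}\|^2-e .$$
Multiply by $P(n+1)$ and sum over $2\le n\le N$. By (3.5) the differences telescope. Since $P$ is increasing and $\sum_{n\le N}P(n+1)\sim NP(N+1)/(a+1)$, we get
$$h_{N+1}-h_N\le-\frac{eN}{a+1}+o(N).$$
As $h_n\ge0$ for all $n$, this forces $e=0$. ∎

**Corollary 4.2** (Exact threshold). *Let the weights be as in (B1) or (B2), and let $\theta_n=n/(n+a)$ with $a$ a positive integer. The following are equivalent.*

*(i) With $g=0$, Algorithm 1 satisfies $f(x_n)\to\min f$ for all starting points and every convex $f$ that has an $L$-Lipschitz gradient and a minimizer.*

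*(ii) $c\le4/(mL)$.*

*The threshold equals $4/((1+\alpha)L)$ for (B1) and $2/L$ for (B2).*

*Proof.* Theorem 4.1 shows that (ii) implies (i). For these weights,
$$3-\gamma-(4-3\alpha)\beta=3m-4(\beta+\gamma)=m .$$
Hence Theorem 3.2 gives the converse. ∎

Theorem 3.2 also shows that, for $\theta_n=n/(n+a)$, the whole range $(0,2/L)$ can survive only if
$$\gamma+(4-3\alpha)\beta\ge1 .$$
Many weights allowed in [1] violate this condition. The resulting failure need not be visible on quadratics.

**Corollary 4.3.** *Let $\frac13<\gamma<1$, $\frac4{3-\gamma}<cL<2$ and $\theta_n=n/(n+a)$ with $a$ a positive integer. With $g=0$, the method (1.4) satisfies $f(x_n)\to\min f$ for all starting points and every convex quadratic $f$ on $\mathbb R^d$ that has an $L$-Lipschitz gradient and a minimizer. It fails on the Huber function for some starting points.*

*Proof.* The failure is Theorem 3.2 with $\alpha=\beta=0$.

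For a quadratic, consider an eigenvector of the Hessian with eigenvalue $\lambda>0$, and put $t=c\lambda\in(0,2)$. The corresponding error component satisfies
$$\xi_{n+1}=p\big((1+\theta_n)\xi_n-\theta_n\xi_{n-1}\big),\qquad p=(1-t)(1-\gamma t).$$
We have $1>p\ge-(1-\gamma)^2/(4\gamma)>-\frac13$. So both roots of the limiting characteristic polynomial $\mu^2-2p\mu+p$ lie in the open unit disc, and $\xi_n\to0$. Components in the kernel of the Hessian do not affect $f$. ∎

## 5. Consequences for the Image Restoration Problem

We apply the results to (1.1) with $\lambda>0$, where $L=2\|A\|^2$. This section contains proved bounds only; we ran no simulations.

Keep the value $\alpha=0.99$ used in [1], and take $\beta=3/4$ and $\gamma=1/2$, so that $m=2.2425$. Let $0<c\le2/L$.

For $\theta_n=n/(n+1)$, the best choice in Table 4 of [1], Theorem 4.1(ii) shows that the objective values converge to the minimum without switching off the inertia.

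For the FISTA parameters, take $t_1=t_2=1$ and $t_{n+1}=(1+\sqrt{1+4t_n^2})/2$ for $n\ge2$. Then $t_n\ge n/2$. The iterates converge to a solution, and at $c=2/L$ the estimate (4.1) gives
$$F(x_n)-F^*\le\frac{L\|x_1-x^*\|^2}{2.2425\,n^2},\qquad n\ge2 .$$
Per iteration, this is about $4.5$ times smaller than the bound of [4] for FISTA with step $1/L$. Each iteration uses three evaluations of $T$, so per evaluation it is about twice as large. The gain is thus in the admissible step sizes, and we claim no improvement in oracle complexity.

Table 1 collects some cases for the general problem (1.2).

**Table 1.** Step sizes for $\theta_n=n/(n+3)$.

| $(\alpha,\beta,\gamma)$ | Problems | $O(1/n^2)$ and weak convergence | Failure on some problem |
|---|---|---|---|
| $(0,0,0)$, FISTA | any $g$ | $cL\le1$ [4, 7, 8] | $cL>4/3$ |
| $(0,0,\gamma)$, NAGA | any $g$ | not treated here | $cL>4/(3-\gamma)$ |
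| $(0.99,\,3/4,\,1/2)$ | any $g$ | $cL\le2$ | $cL>2.316$ |
| $(1,\,1/2,\,1/2)$ | $g=0$ | $cL\le2$ | $cL>2$ |
| $(4/5,\,1/2,\,2/5)$ | $g=0$ | $cL\le20/9$ | $cL>20/9$ |

For nonsmooth $g$ we have not determined the exact threshold. For the weights in (A), Theorems 4.1 and 3.2 place it between $2/L$ and $16/((9\alpha-2)L)$.
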